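# When Can Representations and Risks Both Be Invariant under Label Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. propose to adapt across domains by learning a representation that has the same distribution and the same optimal predictor in both. Their information-theoretic version of this goal is unattainable whenever the label distributions differ. We ask whether the goal itself is attainable, and at what cost. For scalar labels, and inputs that determine the label and the domain, we show that the answer depends on the loss. First, a regular loss either is a Bregman divergence, and then a change in one label moment rules the goal out, or accommodates every small shift of a label density bounded below. Second, for the $\ell_1$ loss we describe all attainable pairs of errors and show that risk invariance is free under moderate shifts. Third, for the $\ell_p$ loss we find the exact small-shift value of the penalized objective at every penalty weight. Exact risk invariance multiplies the Wasserstein lower bound by an explicit constant that depends only on $p$ and is finite exactly when $p\ne2$. Finally, for $p\neq2$ and Gaussian label noise, it raises the excess risk under a shift of size $t$ from order $t^2$ to order $t$.

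## 1. Introduction

A domain-invariant representation forces prediction errors when the source and target label distributions differ [2]. Motivated by this, Li et al. [1] use labeled target data to align the optimal predictors as well. Their LIRR objective penalizes both misalignments. They interpret it through the identity

$$I(D;Y,Z)=I(D;Z)+I(D;Y\mid Z),$$

where $D$ is the domain, $Y$ the label and $Z$ the representation.

The left side is at least $I(D;Y)$, so the two terms cannot both vanish under label shift. However, the regression bound of [1] asks only that the conditional *medians* agree. The LIRR risk penalty likewise asks only that one predictor be optimal in both domains. This leaves a basic question: *under label shift, can an invariant representation have an invariant optimal predictor, and how much does the second invariance cost?*

Our contributions are as follows.

- We characterize the regular losses for which small label shifts are an obstruction. They are exactly the Bregman losses (Theorem 4.1).
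- For the $\ell_1$ loss, we determine the attainable source and target errors for arbitrary label distributions. For atomless labels, we give an exact criterion for risk invariance to be free (Theorem 4.2).
- For the $\ell_p$ loss, we compute the small-shift price of the LIRR risk penalty, with matching upper and lower bounds (Theorem 4.3). We then show that label noise changes its order (Theorem 4.4).

## 2. Related Work

### 2.1. Invariant Representations and Risks

For regression, the cost of representation invariance alone is governed by optimal transport. Chzhen et al. [3] and Le Gouic et al. [4] treat the squared loss, and Zhao [5] proves the sharp Wasserstein lower bound for every $\ell_p$ loss. A shared optimal predictor is the constraint of invariant risk minimization [6]. The incompatibility of $D\perp Z$ with $D\perp Y\mid Z$ is the classical conflict between independence and sufficiency [7]. We know of no earlier determination of the cost of combining an invariant representation with a shared optimal predictor for non-quadratic losses.

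### 2.2. Information Design

For a single label distribution, the possible laws of a posterior median are known [8, 9, 10]. Theorem 4.2(a) follows directly from that result, and our Lemma A.1 adapts the median matching of Kolotilin and Wolitzky [10] to track the error.

Kolotilin, Corrao and Wolitzky [11] study couplings in which an action is optimal for the conditional law of the state. They also reduce to two-point posteriors, as we do in Lemma A.2. For statistics between the median and the mean, [10] notes that no useful description of the attainable laws is known. Our $\ell_p$ result concerns this intermediate case. It gives local attainability and the exact asymptotic cost when two label distributions must induce the same law of predictions.

## 3. Preliminaries

### 3.1. The Two Invariances

Labels and predictions lie in $[0,1]$. Domain $d\in\{S,T\}$ has a fixed weight $\omega_d=\Pr(D=d)>0$ and a label law $\mu_d$ with distribution function (CDF) $F_d$. An encoder is any measurable, possibly randomized map $Z=g(X)$. A predictor is any measurable function $h$ of $Z$, with risk $\varepsilon_d(h)=\mathbb E_d\,\ell(h(Z),Y)$. The $\ell_p$ loss is $\ell(a,y)=|a-y|^p$.

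**Definition 3.1.** $Z$ is *invariant* if it has the same law in both domains. The pair $(Z,h)$ is *doubly invariant* if, in addition, $h$ minimizes both $\varepsilon_S$ and $\varepsilon_T$.

The LIRR risk penalty compares a shared predictor with domain-dependent ones. We study its optimum over invariant representations:

$$J_\lambda=\inf_{Z\text{ invariant},\,h}\ \sum_d\omega_d\Big[\varepsilon_d(h)+\lambda\big(\varepsilon_d(h)-\inf_f\varepsilon_d(f)\big)\Big],\qquad\lambda\in[0,\infty].$$

We use $\infty\cdot0=0$. Thus $J_0$ is the best risk under representation invariance alone, and $J_\infty$ is the best risk of a doubly invariant pair, or $\infty$ if there is none.

### 3.2. Representation Invariance Alone

Except in Theorem 4.4, we make the following assumption. It isolates the effect of label shift, and idealizes tasks such as counting vehicles seen by two different fixed cameras.

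**Assumption A.** $D$ and $Y$ are functions of $X$.

Under this assumption, any two laws of $(A,Y)$ with a common $A$-marginal and with $Y$-marginals $\mu_S,\mu_T$ are realized by one encoder. It reads $(D,Y)$ from $X$ and draws $Z=A$ from the appropriate conditional law. Only our constructions use the assumption.

**Theorem 3.1** (Zhao [5]). For the $\ell_p$ loss, $p\ge1$, every invariant $Z$ and every $h$ satisfy
$$\varepsilon_S(h)^{1/p}+\varepsilon_T(h)^{1/p}\ge W_p(\mu_S,\mu_T).$$

Here $W_p$ is the Wasserstein distance. Interpolating the two quantile functions attains equality with any split between the domains. Hence

$$J_0=\bar\omega\,W_p^p,\qquad \bar\omega=\min_{0\le s\le1}\big[\omega_Ss^p+\omega_T(1-s)^p\big].\tag{1}$$

## 4. The Price of Invariant Risks under Label Shift

We first decide which losses allow both invariances, and then compute the cost. All proofs are in the appendix.

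**Definition 4.1.** A loss $\ell:[0,1]^2\to[0,\infty)$ is *regular* if it is continuous, vanishes exactly on the diagonal, is convex in $a$, and $V_a(y)=-\partial_a\ell(a,y)$ exists and is jointly continuous on $(0,1)\times[0,1]$. It is *Bregman* if
$$V_a(y)=k(a)\,(u(y)-u(a))$$
for some $k>0$ and some continuous, strictly increasing $u$.

The latter are the Bregman divergences between $u(y)$ and $u(a)$, the classical losses for eliciting a mean [12].

**Theorem 4.1** (Dichotomy). Let $\ell$ be regular, and let $\delta$ be the total variation distance between $\mu_S$ and $\mu_T$.

(a) If $\ell$ is Bregman, a doubly invariant pair exists if and only if $\mathbb E_Su(Y)=\mathbb E_Tu(Y)$.

(b) Otherwise there is a constant $K=K(\ell)$ with the following property. If both label laws dominate $K\delta$ times Lebesgue measure on $[0,1]$, then a doubly invariant pair exists with both risks at most $K\delta$.

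The $\ell_1$ loss is not differentiable, but it admits a global answer. Call a function $U\ge0$ a *spread* of a CDF $F$ if both $F+U$ and $F-U$ are CDFs.

**Theorem 4.2** ($\ell_1$ loss). The risks $(\varepsilon_S,\varepsilon_T)$ of doubly invariant pairs are exactly the pairs $(\int U_S,\int U_T)$, where $U_d$ is a spread of $F_d$ and
$$U_S+U_T\ge|F_S-F_T|.$$
Moreover:

(a) A doubly invariant pair exists if and only if $\sup|F_S-F_T|\le1/2$.

(b) For atomless labels, one exists with $\varepsilon_S+\varepsilon_T=W_1$ if and only if
$$\min(F_S,F_T)(t)-\max(F_S,F_T)(s)\le2(\mu_S\wedge\mu_T)((s,t])\quad\text{for all }s<t.\tag{2}$$
For densities that are positive on $(0,1)$ and have a monotone ratio, (2) is equivalent to the condition in (a).

(c) For arbitrary labels, the sum $W_1$ is attained if $\mu_S\le3\mu_T$ and $\mu_T\le3\mu_S$. The constant $3$ cannot be increased. If $\mu_S\le2\mu_T$, the pair $(0,W_1)$ is attained.

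For $1<p<\infty$, let $1/p+1/q=1$. For a real random variable $\xi\in L^p$, define

$$\Phi_\lambda(\xi)=\mathbb E|\xi|^p+\lambda\Big(\mathbb E|\xi|^p-\min_b\mathbb E|\xi-b|^p\Big),\qquad\gamma_p(\lambda)=\inf_{\mathbb E\xi=1}\Phi_\lambda(\xi).$$

**Theorem 4.3** ($\ell_p$ loss). Fix $1<p<\infty$ and $\lambda\in[0,\infty]$. Consider any sequence of problems with $\mu_S\ne\mu_T$ in which both label densities converge uniformly to a continuous positive density $w$ on $[0,1]$. Then

$$J_\lambda/J_0\longrightarrow\gamma_p(\lambda).$$

The infimum defining $\gamma_p$ may be restricted to variables with at most two values. We have $\gamma_2(\lambda)=1+\lambda$ and $\gamma_p(\infty)=c_p^{-p}$, where

$$c_p=\max_{s\ge0}\frac{|\sinh(s/p-s/q)|}{\cosh(s/p)^{1/p}\,\cosh(s/q)^{1/q}}.\tag{3}$$

In particular $c_p=c_q$, $c_2=0$, and $0<c_p<1$ for $p\ne2$.

**Theorem 4.4** (Noisy labels). Use the $\ell_p$ loss with $p\ge1$ and $p\ne2$. Let $Y=M+N$, where $D$ and $M\in[0,1]$ are functions of $X$, and $N$ is a fixed nondegenerate centered Gaussian independent of $X$. Let $M$ have density $w$ in the source and $w+t\sigma$ in the target. Here $w$ is continuous and positive, and $\sigma\in L^\infty$ is nonzero with integral zero. As $t\downarrow0$,

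$$J_0-\mathbb E|N|^p=\Theta(t^2),\qquad J_\infty-\mathbb E|N|^p=\Theta(t).$$

**Remark 4.1.** Compared with Theorem 3.1, exact risk invariance replaces $W_p$ by $(1+o(1))W_p/c_p$ in (1). The factor does not depend on the density $w$, the shape of the shift, or the domain weights. For the $\ell_1$ loss, Theorem 4.2(c) gives $J_\lambda=J_0$ for all $\lambda$ as soon as the label likelihood ratio lies in $[1/2,2]$.

## 5. Attaining Both Invariances

### 5.1. Interpretation

Invariance forces the predictions to have one law, so the residuals must account for the label shift. Under the squared loss, an optimal predictor has residuals of conditional mean zero, and these cannot account for a change of mean.

Under another $\ell_p$ loss, a skewed residual can have a nonzero mean even though no constant correction reduces its loss. The constant $c_p$ is the largest mean that such a residual can carry per unit of $L^p$ norm. An encoder can therefore cancel the risk penalty by skewing its errors. For $p>1$ and small shifts, this strictly increases the risk.

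### 5.2. Encoder Design

The encoder attaining Theorem 4.3 is built in three steps.

1. Choose a nearly optimal two-valued $\xi$ with mean one, and let $s$ attain the minimum in (1).
2. Let $A\sim(1-s)\mu_S+s\mu_T$ be independent of $\xi$. Find functions $v_d$ such that $A+v_d(A)\xi$ has law exactly $\mu_d$.
3. On an input with domain $d$ and label $y$, draw $Z$ from the law of $A$ given $A+v_d(A)\xi=y$, and predict $Z$.

Step 2 is the main difficulty, since an approximate solution would not give exact invariance. Lemma A.3 solves it by a fixed-point argument.

## 6. Examples

**Counting.** Before rescaling to $[0,1]$, let the counts $0,1,2$ have probabilities $(0.4,0.3,0.3)$ in the source and $(0.3,0.3,0.4)$ in the target. The means differ, so no doubly invariant pair exists for the squared loss. For the $\ell_1$ loss, put $Z=Y$ in the source and use this joint law in the target:

| | $Y=0$ | $Y=1$ | $Y=2$ |
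|---|---|---|---|
| $Z=0$ | 0.3 | 0.1 | 0 |
| $Z=1$ | 0 | 0.2 | 0.1 |
| $Z=2$ | 0 | 0 | 0.3 |

Then $Z$ is invariant and is the unique conditional median in both domains. Both population alignment terms in the regression bound of [1] vanish, as does the source error. The target error is $0.2=W_1$, and all of it appears in that bound's noise term $n_T=\mathbb E_T|Y-f_T(Z)|$. This term is treated as a constant in [1], but here the encoder creates it from noiseless data.

**An abrupt threshold.** The densities $(k+1)(1-y)^k$ and $(k+1)y^k$ have a monotone ratio, and $\sup|F_S-F_T|=1-2^{-k}$. Under the $\ell_1$ loss, both invariances are attainable with error sum $W_1$ for $0\le k\le1$. For $k>1$ they are unattainable at any cost.

**Quartic loss.** Put $x=\sinh^2(s/4)$ in (3). Then $c_4^4=\max_{x\ge0}16x^2/(1+4x)^3=4/27$, attained at $x=1/2$. So risk invariance asymptotically multiplies the optimal risk by $27/4$.

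## 7. Conclusion

Label shift always prevents the joint law of $(Y,Z)$ from being invariant. Whether it also prevents an invariant representation with a shared optimal predictor depends on the loss. With noiseless labels and small shifts, the second invariance is free for $\ell_1$, costs an explicit factor for $\ell_p$ with $p\ne1,2$, and is impossible for $\ell_2$ once the mean moves. A vanishing risk penalty therefore does not show that the error caused by label shift has been removed.

## Appendix: Proofs

### A.1. Proof of the dichotomy

**Part (a).** For any label law $P$, the continuous function $a\mapsto\mathbb E_P\ell(a,Y)$ has derivative $k(a)(u(a)-\mathbb E_Pu)$ on $(0,1)$. Its unique minimizer is $u^{-1}(\mathbb E_Pu)$. A doubly invariant pair therefore satisfies
$$\mathbb E_Su(Y)=\mathbb E\,u(h(Z))=\mathbb E_Tu(Y).$$
Conversely, if the moments agree, a constant representation is doubly invariant.

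**Part (b).** By regularity, $V_a(y)$ has the sign of $y-a$. Put $u=V_{1/2}$, and suppose that every $V_a$ lies in the span of $1$ and $u$. Since $V_a(a)=0$, we get $V_a=k(a)(u-u(a))$. Comparing $y=0$ with $y=1$ gives $k(a)>0$, and the sign property makes $u$ strictly increasing. The loss would then be Bregman.

Hence there are $a_1,a_2\in(0,1)$ for which $1,V_{a_1},V_{a_2}$ are linearly independent. Their Gram matrix is invertible, so some linear combination $r$ of them satisfies
$$\int_0^1r=\int_0^1rV_{a_2}=0,\qquad\int_0^1rV_{a_1}=1.$$
Define the signed measures
$$\tau=\mu_T-\mu_S,\qquad\tau_2=\Big(\int V_{a_1}\,d\tau\Big)r(y)\,dy,\qquad\tau_1=\tau-\tau_2.$$
Each $\tau_i$ integrates both $1$ and $V_{a_i}$ to zero. Choose a nonnegative multiple $\zeta_i$ of Lebesgue measure on $[0,a_i]$ or on $[a_i,1]$ so that $\int V_{a_i}\,d(\tau_i^-+\zeta_i)=0$. The densities of $|\tau_2|,\zeta_1,\zeta_2$ are $O(\delta)$, with constants depending only on $\ell$.

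Set $\alpha_i=\tau_i^-+\zeta_i$ and $\beta_i=\tau_i^++\zeta_i$. These have equal mass $O(\delta)$, and both integrate $V_{a_i}$ to zero. By convexity, $a_i$ is an optimal prediction for both. For sufficiently large $K$,

$$\alpha_1+\alpha_2\le\tau^-+2|\tau_2|+\zeta_1+\zeta_2\le\tau^-+\mu_S\wedge\mu_T=\mu_S.$$

So $\rho_0=\mu_S-\alpha_1-\alpha_2=\mu_T-\beta_1-\beta_2$ is nonnegative. Assign $Z=a_i$ to the source mass $\alpha_i$ and to the target mass $\beta_i$. On the common remainder $\rho_0$, assign $Z=Y$. With $h(z)=z$, this pair is doubly invariant. Its risks are $O(\delta)$ because $\ell$ is bounded. ∎

### A.2. Proof of the $\ell_1$ theorem

**Lemma A.1.** Let $F,R$ be CDFs of laws on $[0,1]$. The following are equivalent.

1. There are $Z$, $Y\sim F$ and $A=h(Z)\sim R$ such that $A$ is a median of $Y$ given $Z$ and $\mathbb E|Y-A|=e$.
2. There is a spread $U$ of $F$ with $|R-F|\le U$ and $\int U=e$.

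In (1) one may take $Z=A$.

*Proof.* Let $\eta$ be an independent uniform variable on $(0,1)$.

Assume (1), and let $Q_Z$ be the conditional quantile function of $Y$. Then
$$Y^-:=Q_Z(\eta/2)\le A\le Q_Z((1+\eta)/2)=:Y^+.$$
Given $Z$, a fair choice between $Y^-$ and $Y^+$ has the law of $Y$. Their CDFs are therefore $F+U$ and $F-U$ for some spread $U$, and $F-U\le R\le F+U$. Also $e=\frac12\mathbb E(Y^+-Y^-)=\int U$.

Assume (2). Evaluate the quantile functions of $F+U$, $R$ and $F-U$ at $\eta$ to obtain $Y^-\le A\le Y^+$. Choose $Y$ from $Y^\pm$ by an independent fair coin. Then $Y\sim F$, $A$ is a median of $Y$ given $A$, and $\mathbb E|Y-A|=\int U$. ∎

*Proof of Theorem 4.2.* Apply the lemma in both domains with a common $R$. The triangle inequality gives $U_S+U_T\ge|F_S-F_T|$. Conversely, given this inequality, the CDF $R=\max(F_S-U_S,F_T-U_T)$ satisfies $|R-F_d|\le U_d$ for both $d$. This proves the description of the risks.

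**Part (a).** The largest spread of $F$ is $\min(F,1-F)$. For $x,y\in[0,1]$, the inequality $\min(x,1-x)+\min(y,1-y)\ge|x-y|$ is equivalent to $|x-y|\le1/2$.

**Part (c).** Suppose a law $\rho$ with CDF $R$ satisfies $\rho\le2\mu_d$. Then $|\rho-\mu_d|\le\mu_d$, so the increments of $|R-F_d|$ are bounded in absolute value by those of $F_d$. Thus $|R-F_d|$ is a spread of $F_d$.

If this holds for both $d$, and $R$ lies between $F_S$ and $F_T$, the two risks sum to $\int|F_S-F_T|=W_1$. Take $\rho=(\mu_S+\mu_T)/2$ for the first claim and $\rho=\mu_S$ for the last. For $c>3$, the Bernoulli laws with parameters $1/(1+c)$ and $c/(1+c)$ have likelihood ratio in $[1/c,c]$ and violate (a).

**Part (b).** Write $\underline F=\min(F_S,F_T)$, $\overline F=\max(F_S,F_T)$ and $B(t)=2(\mu_S\wedge\mu_T)((-\infty,t])$.

Suppose the risks sum to $W_1$. Equality in the triangle inequality and right continuity give $U_d=|R-F_d|$ and $\underline F\le R\le\overline F$. If $R-F_d$ has opposite signs at two points, so does $F_S-F_T$. By continuity, $R=F_S=F_T$ somewhere between those points. Splitting there if necessary shows that the increments of $R-F_d$, like those of $U_d$, are bounded in absolute value by those of $F_d$. Hence $\rho\le2(\mu_S\wedge\mu_T)$, and
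$$\underline F(t)-\overline F(s)\le R(t)-R(s)\le B(t)-B(s),$$
which is (2).

Conversely, assume (2) and define
$$R(t)=\inf_s\big[\overline F(s)+(B(t)-B(s))_+\big].$$
This function is nondecreasing, and its increments are at most those of $B$. Taking $s=t$ gives $R\le\overline F$, and (2) gives $R\ge\underline F$. The construction in part (c) now applies.

Finally, suppose the density ratio $\mu_T/\mu_S$ is nondecreasing and crosses $1$ at $y_0$. Then $F_T\le F_S$, and (2) reads
$$(F_T-B)(t)\le(F_S-B)(s).$$
On the left of $y_0$ we have $dB=2\,dF_T$, and on the right $dB=2\,dF_S$. So the inequality holds whenever $s\le t$ lie on the same closed side of $y_0$.

On $[0,y_0]$, the function $F_S-B$ increases and then decreases, so its minimum is at an endpoint. On $[y_0,1]$, the function $F_T-B$ decreases and then increases, so its maximum is at an endpoint. Only $(s,t)=(0,1)$ remains. There the condition is $1\le B(1)=2(1-\sup|F_S-F_T|)$, which is the condition in (a). ∎

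### A.3. Proof of the $\ell_p$ theorem

Write $\psi(x)=|x|^{p-1}\operatorname{sgn}x$, $\Phi=\Phi_\lambda$ and $\gamma=\gamma_p(\lambda)$. Since $\Phi(c\xi)=|c|^p\Phi(\xi)$,

$$|\mathbb E\xi|\le\gamma^{-1/p}\,\Phi(\xi)^{1/p}\quad\text{whenever }\Phi(\xi)<\infty.\tag{4}$$

We first compute the constant, and then construct exact couplings.

**Lemma A.2.** The assertions about $\gamma_p$ and $c_p$ in Theorem 4.3 hold. If $\gamma<\infty$, it is approached by variables taking values $\xi_1,\xi_2$ with probabilities $\pi_1,\pi_2$, where
$$\pi_1\xi_1+\pi_2\xi_2=1,\qquad\pi_1\xi_1>\pi_2|\xi_2|.\tag{5}$$

*Proof.* Let $\mathbb E\xi=1$ and $\Phi(\xi)<\infty$. The minimizer $b$ in $\Phi$ is characterized by $\mathbb E\psi(\xi-b)=0$. We use the standard fact, familiar from Skorokhod embedding, that every centered law on $\mathbb R$ is a mixture of centered laws on at most two points.

Applied to $\psi(\xi-b)$, this writes $\xi$ as a mixture of variables $\xi_z$ with at most two values and the same minimizer $b$. Consequently $\Phi(\xi)$ is the average of $\Phi(\xi_z)$. Let $\gamma'$ be the infimum restricted to at most two values. Homogeneity and Jensen's inequality give
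$$1\le\mathbb E_z|\mathbb E\xi_z|\le\gamma'^{-1/p}\,\Phi(\xi)^{1/p}.$$
Hence $\gamma'=\gamma$.

Order the values so that $\pi_1|\xi_1|\ge\pi_2|\xi_2|$, allowing $\xi_1=\xi_2$. Since the mean is one, (5) holds unless $\pi_1\xi_1=\pi_2\xi_2=1/2$. For finite $\lambda$, continuity of $\Phi$ lets us perturb away from this case. For $\lambda=\infty$ it cannot occur, because $\mathbb E\psi(\xi)=0$.

For $p=2$ we have $\Phi(\xi)=\mathbb E\xi^2+\lambda(\mathbb E\xi)^2$, which gives $\gamma_2(\lambda)=1+\lambda$.

For $\lambda=\infty$, a nonzero two-valued variable with finite $\Phi$ is a multiple of one that takes the values $1$ and $-\kappa$ with odds $\kappa^{p-1}:1$, for some $\kappa>0$. For this variable,
$$\frac{|\mathbb E\xi|}{\|\xi\|_p}=\frac{|\kappa^{p-1}-\kappa|}{\kappa^{1/q}(1+\kappa)^{1/p}(1+\kappa^{p-1})^{1/q}}.$$
Substituting $\kappa=e^{2s/p}$ gives the expression in (3), which is even in $s$. It tends to zero as $s\to\infty$, so its maximum is attained. The maximum is positive exactly when $p\ne2$, and is below one by the strict form of Jensen's inequality. ∎

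**Lemma A.3.** Fix $\xi$ satisfying (5). Consider a sequence of pairs of densities $\rho,\nu$ on $[0,1]$, with CDFs $R,G$, both converging uniformly to $w$. Let $A\sim\rho$ be independent of $\xi$. For all sufficiently late terms there is a Lipschitz function $v$ such that $A+v(A)\xi\sim\nu$ and, uniformly on $[0,1]$,
$$v=(1+o(1))\,\frac{R-G}{w}.$$

*Proof.* Let $\eta\to0$ be a positive bound on both uniform distances to $w$, and let $\Omega$ be the modulus of continuity of $w$. Put
$$\theta=\sqrt\eta,\qquad\Lambda=\sqrt{\eta+\Omega(\theta)},\qquad\beta=\pi_2|\xi_2|/\pi_1<\xi_1.$$
Whenever $|x-y|=O(\theta)$, each of $\rho(x),\nu(x),w(x)$ equals $w(y)(1+o(\Lambda))$. Consider the compact convex subset of $C[0,1]$
$$\mathcal K=\{v:\ v(0)=v(1)=0,\ \|v\|_\infty\le\theta,\ \operatorname{Lip}(v)\le\Lambda\}.$$
All estimates below are uniform over $v\in\mathcal K$.

For late terms, the maps $Q_i(x)=x+\xi_iv(x)$ are increasing bi-Lipschitz bijections of $[0,1]$. We need
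$$G=\pi_1R\circ Q_1^{-1}+\pi_2R\circ Q_2^{-1}.\tag{6}$$
Given $v\in\mathcal K$, set $H=(G-\pi_2R\circ Q_2^{-1})/\pi_1$. With $x_2=Q_2^{-1}(y)$, we have almost everywhere
$$H'(y)=\frac1{\pi_1}\Big(\nu(y)-\frac{\pi_2\rho(x_2)}{1+\xi_2v'(x_2)}\Big),\qquad\text{so}\qquad\Big|\frac{H'(y)}{w(y)}-1\Big|\le(\beta+o(1))\Lambda.$$
Also $H(0)=0$ and $H(1)=1$. Thus $H$ is an increasing bi-Lipschitz bijection of $[0,1]$, and we can define
$$\tilde v(x)=\frac{H^{-1}(R(x))-x}{\xi_1}.$$

We check that $\tilde v\in\mathcal K$. It vanishes at both endpoints. From
$$\pi_1(H-R)=(G-R)+\pi_2(R-R\circ Q_2^{-1})$$
and $|G-R|\le2\eta=o(\theta)$, we get $|H-R|\le(\beta+o(1))\theta w$.

Let $y=H^{-1}(R(x))$, so that $H(y)-H(x)=R(x)-H(x)$. Since $H'$ is bounded below, $|y-x|=O(\theta)$. Between $x$ and $y$ we then have $H'=(1+o(1))w(x)$, and hence
$$|y-x|\le(\beta+o(1))\theta,\qquad\Big|\frac{dy}{dx}-1\Big|=\Big|\frac{\rho(x)}{H'(y)}-1\Big|\le(\beta+o(1))\Lambda.$$
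Because $\beta<\xi_1$, it follows that $\tilde v\in\mathcal K$ for late terms.

Composition and inversion are continuous in the uniform norm on uniformly bi-Lipschitz bijections. So $v\mapsto\tilde v$ is a continuous self-map of $\mathcal K$, and Schauder's theorem gives a fixed point. At that point $H=R\circ Q_1^{-1}$, which is (6).

Finally, put $x_i=Q_i^{-1}(y)$. Then $y-x_i=\xi_iv(x_i)$ and $|v(y)-v(x_i)|\le\Lambda|\xi_i||v(x_i)|$. By (6) and $\mathbb E\xi=1$,
$$R(y)-G(y)=\sum_i\pi_i\big(R(y)-R(x_i)\big)=(1+o(1))\,w(y)v(y).\qquad∎$$

*Proof of Theorem 4.3.* Let $\Delta(y)=F_T^{-1}(F_S(y))-y$ be the displacement of the monotone transport. Then $W:=W_p(\mu_S,\mu_T)=\|\Delta\|_{L^p(\mu_S)}$.

We have $\|\Delta\|_\infty\to0$. The derivative $1+\Delta'(y)$ is the source density at $y$ divided by the target density at $y+\Delta(y)$. Hence $\eta:=\operatorname{Lip}(\Delta)\to0$. Moreover $F_S-F_T=(1+o(1))w\Delta$ uniformly, so

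$$W^p=(1+o(1))\int|F_S-F_T|^p\,w^{1-p}.\tag{7}$$

**Upper bound.** Assume $\gamma<\infty$. Fix $\xi$ as in (5) with $\Phi(\xi)<\infty$, and let $s$ attain the minimum in (1). Apply Lemma A.3 with $\rho=(1-s)\mu_S+s\mu_T$ and $\nu=\mu_d$ to obtain $v_d$. By (7),
$$\|v_S\|_{L^p(\rho)}=(s+o(1))W,\qquad\|v_T\|_{L^p(\rho)}=(1-s+o(1))W.$$
Take $Z=A$ and $h(z)=z$. This representation is invariant, and its conditional residual in domain $d$ is $v_d(Z)\xi$. Therefore
$$J_\lambda\le\Phi(\xi)\sum_d\omega_d\|v_d\|_{L^p(\rho)}^p=(\Phi(\xi)+o(1))J_0.$$
Lemma A.2 gives $\limsup J_\lambda/J_0\le\gamma$.

**Lower bound.** It suffices to consider, along any subsequence, invariant $Z$ and predictions $A=h(Z)$ whose objective is $O(W^p)$. Write $r=Y-A$. Let $b_d^p$ be the expectation of $\Phi$ applied to the conditional law of $r$ given $Z$ in domain $d$. The objective equals $\sum_d\omega_db_d^p$, and
$$(\mathbb E_d|r|^p)^{1/p}\le b_d=O(W).$$
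Since $|\Delta(A)-\Delta(Y)|\le\eta|r|$, we have $\|\Delta(A)\|_p=(1+o(1))W$ in the source. By invariance, the same holds in the target.

Choose $\varphi$ with $\varphi'=\psi\circ\Delta$. The Lipschitz bound on $\Delta$ gives

$$\mathbb E_T\varphi(Y)-\mathbb E_S\varphi(Y)=\mathbb E_S\int_0^1\Delta(Y)\,\psi\big(\Delta(Y+t\Delta(Y))\big)\,dt\ge(1-\eta)^{p-1}W^p.\tag{8}$$

It also gives
$$|\varphi(Y)-\varphi(A)-\psi(\Delta(A))r|\le|r|\sup_{|z|\le\eta|r|}|\psi(\Delta(A)+z)-\psi(\Delta(A))|.$$
The right side is homogeneous of degree $p$ in $(\Delta(A),r)$. By uniform continuity of $\psi$ on compact sets, it is at most $o(1)(|\Delta(A)|^p+|r|^p)$, with a deterministic $o(1)$.

Now take expectations, apply (4) conditionally on $Z$, and use Hölder's inequality:
$$|\mathbb E_d\varphi(Y)-\mathbb E_d\varphi(A)|\le\gamma^{-1/p}W^{p-1}b_d+o(W^p).$$
The term $\mathbb E_d\varphi(A)$ is the same in both domains. Comparing with (8) yields
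$$(1-o(1))W\le\gamma^{-1/p}(b_S+b_T).$$
If $\gamma=\infty$ this is impossible, so $J_\lambda/J_0\to\infty$. Otherwise
$$\sum_d\omega_db_d^p\ge\bar\omega(b_S+b_T)^p\ge(\gamma-o(1))J_0.\qquad∎$$

### A.4. Proof of the noisy-label theorem

Put $L(x)=\mathbb E|x+N|^p-\mathbb E|N|^p$. Subtracting $\mathbb E|N|^p$ from every risk turns the problem into a noiseless one with label $M$ and loss $L(M-a)$.

The function $L$ is even and real analytic. Its second derivative is a Gaussian convolution of a nonzero positive measure, so $L''>0$. Thus the loss is regular and $L(x)\asymp x^2$ on $[-1,1]$. By (1) and (7) with exponent $2$, the excess value of $J_0$ is $\Theta(t^2)$.

Suppose this loss were Bregman. Differentiating $L'(y-a)=k(a)(u(y)-u(a))$ in $y$ gives $L''(y-a)=k(a)u'(y)$. For $a,y\in(0,1)$ it follows that
$$L''(y-a)^2=L''(y-a)L''(a-y)=L''(0)^2.$$
By analyticity, $L$ would be quadratic on $\mathbb R$. This contradicts $L(x)\sim|x|^p$ at infinity. Theorem 4.1(b) therefore gives $J_\infty-\mathbb E|N|^p=O(t)$.

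For the lower bound, take a doubly invariant pair and write $A=h(Z)$. The conditional risk has its unconstrained minimizer in $[0,1]$, so $\mathbb E_d[L'(M-A)\mid Z]=0$. Since $L'(x)=L''(0)x+O(x^2)$ on $[-1,1]$,
$$|\mathbb E_d[M-A\mid Z]|\le C\,\mathbb E_d[(M-A)^2\mid Z].$$
As $\sigma\ne0$, there is a polynomial $\varphi$ with $\int\varphi\sigma=1$. Taylor's theorem gives
$$|\mathbb E_d\varphi(M)-\mathbb E_d\varphi(A)|\le C'\,\mathbb E_dL(M-A).$$
By invariance of $A$,
$$t=\mathbb E_T\varphi(M)-\mathbb E_S\varphi(M)\le C'\sum_d\mathbb E_dL(M-A).$$
Both domain weights are positive, so $J_\infty-\mathbb E|N|^p=\Omega(t)$. ∎

### A.5. Discussions

**Ties between medians.** The LIRR penalty vanishes for any common median, whereas the bound in [1] selects the lower one. If the constant $3$ in Theorem 4.2(c) is replaced by a smaller one, ties can be avoided. Couple $\rho=(\mu_S+\mu_T)/2$ to $\mu_d$ by leaving $\rho\wedge\mu_d$ in place and transporting the rest optimally. This still costs $W_1(\rho,\mu_d)$, and it gives $\Pr_d(Y=A\mid A)>1/2$, so the median is unique.

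**Scope.** The results concern population risks, scalar labels, exact representation invariance, and unrestricted encoders and predictors. Theorems 4.3 and 4.4 are small-shift results. We do not determine the cost of large shifts for $p>1$, or the number of labels needed to learn these encoders.
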